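# Clustering via Noisy Similarity Functions: Exact Hierarchies down to the Planted Clique Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Blum and Vempala showed that the clusters that are *strongly stable* for a similarity function can all be placed in one efficiently computable hierarchy. Their condition needs no generative model, but independent noise in the similarities destroys it. Algorithms for planted partitions tolerate such noise for clusters of only about $\sqrt n$ points, but they need far more uniform similarities.

We show that one algorithm can have both advantages. Fix an arbitrary similarity function on $n$ points, and observe each value once with independent, bounded, mean-zero noise. For any constant margin $\gamma$, our polynomial-time algorithm outputs a tree that with high probability contains, *exactly*, every cluster that is strongly stable with margin $\gamma$ and has at least $c_\gamma\sqrt n$ points. Nothing is assumed about similarities among points outside the cluster. The guarantee applies again inside each recovered cluster. Thus a hierarchy of such clusters is recovered down to size $O_\gamma(\log^2 n)$, provided each has at least $c_\gamma$ times the square root of its parent's size. The constants depend polynomially on $1/\gamma$. Under the planted clique conjecture, $\sqrt n$ cannot be replaced by $n^{1/2-\epsilon}$.

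**Keywords:** Clustering, Similarity Functions, Hierarchical Clustering, Stability, Noise Tolerance, Planted Clique.

## 1 Introduction

Similarity scores are usually measurements. They come from experiments, human judgments or observed interactions, and any one of them may be badly wrong. A theory of clustering from similarities should therefore say which structure can still be found when every score is unreliable.

Balcan, Blum and Vempala [2008] proposed studying clustering through *properties* that relate a similarity function to the unknown clusters. One of their central properties is *strong stability*: each part of a cluster is more similar, on average, to the rest of that cluster than to anything outside it. Many clusterings may have this property at once. All of them are prunings of a single tree, which a form of average linkage computes.

This guarantee does not survive noise, as their Figure 3(c) illustrates. Take two clusters with internal similarity $0.7$, and let the similarities between them be fair coin flips in $\{0,1\}$. The expected similarities are stable with margin $0.2$. In the observed data, however, every point has its nearest neighbors in the wrong cluster, and average linkage fails. Their sampling algorithm handles this example, but takes time exponential in the number of clusters.

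In this work we assume stability only for the *expected* similarities, and we ask how small a cluster can be recovered in polynomial time. A planted clique is the simplest stable cluster, so one cannot expect to go much below $\sqrt n$ points. We show that, for constant margin, every stable cluster can be recovered at that size.

### 1.1 Perspective

The framework of [Balcan *et al.*, 2008] was designed as a counterpart to the PAC model. Our model adds the counterpart of random classification noise [Angluin and Laird, 1988]: the instance is worst-case and only the measurement errors are random. It contains both strong stability with a margin and the standard assortative planted partition model.

A stable cluster can be very unlike a planted one. For example, put a random graph of density $1/4$ on a large cluster. Give its edges similarity $1$, its non-edges similarity $0$, and all pairs leaving the cluster similarity $1/10$. The cluster is stable, although each member is less similar to most of its fellow members than to any outsider. In general, the similarity between members and outsiders may also vary from pair to pair. The remaining points may form any structure at all, and the matrix of expected similarities may have full rank.

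The difficulty is that a cluster of $\sqrt n$ points occupies a vanishing part of this matrix. An estimate that is good on average over the rows may be useless on the rows of the cluster. We therefore denoise one row at a time. Each row may discard any residual lying in an ellipsoid determined by the earlier rows. The ellipsoids force the matrix of residuals to have spectral norm $O(\sqrt n)$. Since each ellipsoid is fixed before its row is read, it also usually contains the true noise of that row, whatever the other rows look like.

### 1.2 Our Results

Throughout, similarities lie in $[-1,1]$, the noise is independent across pairs, and $\gamma$ is the stability margin. Our guarantees concern clusters of at least $m_*=O(\gamma^{-27}\log^2 n)$ points; we have not optimized this exponent.

- We give a polynomial-time algorithm whose output tree contains every $\gamma$-stable cluster of size at least $c\,\gamma^{-3/2}\sqrt{n\log(2/\gamma)}$, with no misplaced point (Theorem 2.1). Size $c\sqrt n/\gamma$ suffices if each member's similarities inside the cluster exceed its largest outside similarity by only $O(\gamma)$. The similarity function may be asymmetric.

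- The same theorem allows $n$ to be replaced by the size of a recovered stable cluster containing the one we seek. This recovers deep and very unbalanced hierarchies.

- For constant $\gamma$ and $\epsilon$, every $\gamma$-strongly stable clustering with up to $\Theta(\sqrt n)$ clusters, of arbitrary sizes, is $\epsilon$-close to a pruning of the tree (Corollary 2.2).

- The square root is a computational barrier. It disappears if time $n^{O(\gamma^{-2}\log n)}$ is allowed (Theorem 6.1). Under the planted clique conjecture, no polynomial-time algorithm recovers all stable clusters of size $n^{1/2-\epsilon}$ (Theorem 6.2).

### 1.3 Related Work

**Robust linkage.** Balcan, Liang and Gupta [2014] tolerate a few malicious points, and a small fraction of outsiders among each point's nearest neighbors. In our model almost all the nearest neighbors of every point may be outsiders. The large-subset property of [Balcan *et al.*, 2008] does not cover our model either, since it still constrains a single point against any large set of outsiders.

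**Planted partitions.** The scale $\sqrt n$ is classical for planted cliques [Alon *et al.*, 1998]; see [McSherry, 2001] for general block models. Convex programs reach it, up to logarithms, when all edge probabilities inside clusters are at least $p$ and all others are at most $q<p$ [Chen *et al.*, 2014]. Ailon *et al.* [2013] and Zurek and Chen [2024] allow small clusters to be present, and lower the threshold by recursing on a smaller instance, as we also do. These results depend better on small margins than ours and cover sparse graphs. They rely on a block structure or on a common cutoff between inside and outside similarities, and a stable cluster need have neither.

**Noisy hierarchies.** Earlier recovery results assume a balanced hierarchy with pointwise separation [Balakrishnan *et al.*, 2011, Eriksson *et al.*, 2011], or expected similarities determined by least common ancestors [Cohen-Addad *et al.*, 2019, Dreveton *et al.*, 2023]. We need neither assumption.

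**Semirandom cliques.** In the model of Feige and Kilian [2001], the graph outside a planted clique is arbitrary. Such cliques can be listed at size $n^{1/2+\epsilon}$ [Buhai *et al.*, 2023], and at size $O(\sqrt n\log^2 n)$ if no edges leaving the clique are deleted [Błasiok *et al.*, 2024]. That adversary acts after seeing the randomness and ours acts before. Our adversary is thus weaker, while our clusters are much more general.

**Techniques.** Our ellipsoids come from the upper barrier of Batson, Spielman and Srivastava [2012], which Srivastava and Vershynin [2013] applied to random vectors. Algorithm 2 is a case of multicalibration [Hébert-Johnson *et al.*, 2018], in the style of weak regularity [Frieze and Kannan, 1999]. The test between crossing clusters is from Algorithm 4 of [Balcan *et al.*, 2008]. We make it reliable under noise by an argument in the spirit of sample compression [Littlestone and Warmuth, 1986].

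## 2 Definitions and Preliminaries

Let $S$ be a set of $n$ points and let $\mathcal K:S\times S\to[-1,1]$ be a fixed, unknown similarity function. The algorithm is given a margin $\gamma\in(0,1]$ and a random matrix $\widetilde{\mathcal K}$, with entries in $[-1,1]$ and expectation $\mathcal K$. We assume that the vectors $(\widetilde{\mathcal K}(x,y),\widetilde{\mathcal K}(y,x))$ are independent over unordered pairs $\{x,y\}$. Their distributions are unknown and may differ. We set both diagonals to zero and write $E=\widetilde{\mathcal K}-\mathcal K$.

**Notation.** For a matrix $M$, we write $M(A,B)$ for the *average* of its entries over $A\times B$. We write $M[F]$ for their *sum* over a set $F$ of pairs, and $M[x,B]$ for $M[\{x\}\times B]$. A *rectangle* is a set $A\times B$, and $\|M\|$ is the spectral norm. Two sets *cross* if they intersect and neither contains the other. A family with no crossing pair is *laminar*.

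**Property 1** *A set $C\subsetneq S$ with $|C|\ge2$ is a* **$\gamma$-stable cluster** *if for all nonempty $A\subsetneq C$ and all $z\notin C$,*
$$\mathcal K(A,C\setminus A)\ \ge\ \mathcal K(A,z)+\gamma .$$

This is the $\gamma$-strong stability property of [Balcan *et al.*, 2008, Property 11], required of a single cluster. We usually just say *stable*. Stable clusters are laminar. Indeed, if $C$ and $C'$ cross and $I=C\cap C'$, then each of $\mathcal K(I,C\setminus I)$ and $\mathcal K(I,C'\setminus I)$ exceeds the other. In particular, there are fewer than $n$ stable clusters.

For a stable cluster $C$ and $x\in C$, let $b(x)=\max_{z\notin C}\mathcal K(x,z)$. The *spread* $\kappa(C)$ is the least positive integer $\kappa$ such that $\mathcal K(x,y)\le b(x)+\kappa\gamma$ for all distinct $x,y\in C$. It is at most $\lceil 2/\gamma\rceil\le 3/\gamma$. In a planted partition with $\gamma=p-q$ it equals $1$. Define
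$$\rho(C)=\frac{128}{\gamma}\sqrt{\kappa(C)\ln(100\,\kappa(C))}\ \le\ \rho_\gamma:=222\,\gamma^{-3/2}\sqrt{\ln(300/\gamma)} .$$
We also fix
$$\eta=\gamma/100,\qquad s=\lceil100\,\eta^{-2}\ln n\rceil,\qquad m_*=c_0\,\gamma^{-27}\ln^2 n,$$
where $c_0$ is a sufficiently large absolute constant. A set is *large* if it has at least $m_*$ points. We may assume $m_*\le n$.

**Definition 1** *A large stable cluster $C$ is* **reachable** *if there is a chain $S=D_0\supset D_1\supset\dots\supset D_r=C$ in which each $D_i$, $i\geq 1$, is stable and satisfies $|D_i|\ge\rho(D_i)\sqrt{|D_{i-1}|}$.*

**Theorem 2.1** *There is a randomized algorithm that, given $\widetilde{\mathcal K}$ and $\gamma$, runs in time $n^{O(1)}$ and outputs a hierarchical clustering of $S$. With probability at least $1-1/n$, every reachable $\gamma$-stable cluster of $\mathcal K$ is a node of this tree. In particular, this holds for every $\gamma$-stable cluster with at least $m_0=\max(m_*,\rho_\gamma\sqrt n)$ points. The exponent of the running time is an absolute constant.*

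**Corollary 2.2** *With the same probability, the following holds for every clustering of $S$ into $k$ stable clusters. Some pruning of the tree misclassifies at most $km_0$ points. If all the clusters have at least $m_0$ points, the clustering is itself a pruning.*

*Proof:* Take the clusters with at least $m_0$ points, and leave every other point as a leaf. ■

We next collect the concentration bounds that we need. Fix a nonempty set $F$ of ordered pairs. Then $E[F]$ is a sum of independent terms whose squared ranges total at most $8|F|$. By Hoeffding's inequality,
$$\Pr\big[E[F]\ge\lambda\big]\le\exp\big(-\lambda^2/(4|F|)\big),\tag{1}$$
and likewise for $-E$. For $T\subseteq S$, let $\mathrm{Top}(T,j)$ be the set of the $j$ points $y\in S$ with the largest values of $\widetilde{\mathcal K}(T,y)$, with ties broken by index.

**Lemma 2.3** *With probability at least $1-n^{-2}$, the following all hold.*

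*(E1) $|E(A,B)|\le\eta$ whenever $|A|,|B|\ge s$.*

*(E2) For every large stable $C$, we have $|E(I,C\setminus I)|\le\eta$ for all nonempty $I\subsetneq C$, and $|E(C,y)|\le\eta$ for all $y\in S$.*

*(E3) For every stable $C$, every $T$ of size $s$, every $j\ge m_*$ and every $v\notin T$, the set $U=\mathrm{Top}(T,j)\setminus T$ satisfies*
$$\Big|\sum_{y\in U\setminus C}E(v,y)\Big|\le\frac{\eta j}4\qquad\text{and}\qquad\Big|\sum_{y\in U\cap C}E(y,v)\Big|\le\frac{\eta j}4 .$$

*Proof:* By averaging, it is enough to prove (E1) for $|A|=|B|=s$. By (1), the failure probability is at most $2n^{2s}e^{-\eta^2s^2/4}$.

For (E2), fix $C$ and let $m=|C|$. At most $2n^i$ sets $I$ have $\min(|I|,m-|I|)=i$, and each fails with probability at most $2e^{-\eta^2im/8}$. Each $y$ fails with probability at most $2e^{-\eta^2m/4}$.

For (E3), condition on all pairs that meet $T$. This determines $U$, and the two sums involve none of these pairs. So each bound fails with probability at most $2e^{-\eta^2j/64}$. There are at most $n^{s+3}$ choices of $(C,T,j,v)$.

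By our choice of $s$ and $m_*$, the sum of all these probabilities is at most $n^{-2}$. ■

### 2.1 Structure of this paper

Call $A\subseteq S$ a **seed** for $C$ if $|A|\ge s$ and $|A\setminus C|\le\eta|A|$. Section 3 replaces the noisy matrix by a nonnegative matrix with small row sums. Section 4 uses that matrix to produce a polynomial-size list containing a seed for each sufficiently large stable cluster. Section 5 grows seeds into exact clusters, assembles the tree and proves Theorem 2.1. Section 6 explains the role of $\sqrt n$.

## 3 Denoising One Row at a Time

Suppose that $x$ lies in a stable cluster of size $m$ and spread $\kappa$. Then row $x$ of $\mathcal K$ exceeds $b(x)$ in fewer than $m$ places, and by at most $\kappa\gamma$. Algorithm 1 seeks a description of this form for every row, with the threshold as low as possible.

---

**Algorithm 1** Row-by-Row Denoising

Input: A set $D\subseteq S$, identified with $\{1,\dots,N\}$, and positive integers $m,\kappa$. Let $L=4\ln(100\kappa)$.

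Make two passes, the first with $J_x=\{y\in D:y>x\}$ and the second with $J_x=\{y\in D:y<x\}$. In each pass, set $Z_0=0\in\mathbb R^{N\times N}$ and do the following for $x=1,\dots,N$.

1. Let $G_x=\big(2L(N+x)I-Z_{x-1}\big)^{-1}$ and $\Gamma_x=G_x+G_x^2/(2L\operatorname{Tr}G_x^2)$.
2. Find $\theta\ge-1$ and vectors $p,r\in\mathbb R^N$ supported on $J_x$ such that
$$\widetilde{\mathcal K}(x,y)\le\theta+p_y+r_y\ \ (y\in J_x),\qquad 0\le p_y\le\kappa\gamma,\qquad \sum_yp_y\le\kappa\gamma m,\qquad r^{\top}\Gamma_xr\le1,$$
with $\theta$ within $1/n$ of its minimum possible value.
3. Set $Z_x=Z_{x-1}+rr^{\top}$. For $y\in J_x$, set $P(x,y)=p_y$ and $R(x,y)=r_y$.

Output: The matrices $P$ and $R$, with zero diagonals.

---

**Theorem 3.1** *Algorithm 1 runs in deterministic polynomial time. The entries of $P$ lie in $[0,\kappa\gamma]$, its row sums are at most $2\kappa\gamma m$, and $\|R\|\le4\sqrt{LN}$.*

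*Moreover, fix $D$ and a stable cluster $C\subseteq D$, and let $m=|C|$ and $\kappa=\kappa(C)$. With probability at least $1-2e^{-m/(192\kappa)}$, all but at most $m/(16\kappa)$ points $x\in C$ satisfy*
$$\widetilde{\mathcal K}(x,y)-b(x)-1/n\ \le\ P(x,y)+R(x,y)\qquad\text{for all }y\in D\setminus\{x\}.\tag2$$

*Proof:* The bounds on $P$ follow from the constraints.

To bound $R$, consider one pass and put $u_x=2L(N+x)$. We show by induction that $u_xI-Z_x$ is positive definite and that
$$\varphi_x:=\operatorname{Tr}(u_xI-Z_x)^{-1}\le1/(2L).$$
This holds for $x=0$. At step $x$, write $G=G_x$. If $r\ne0$, the constraint on $r$ gives
$$1-r^{\top}Gr\ \ge\ \frac{r^{\top}G^2r}{2L\operatorname{Tr}G^2}\ >\ 0 .$$
Thus $u_xI-Z_x=G^{-1}-rr^\top$ is positive definite, as it also is when $r=0$. By the Sherman–Morrison formula,
$$\varphi_x=\operatorname{Tr}G+\frac{r^{\top}G^2r}{1-r^{\top}Gr}\ \le\ \operatorname{Tr}G+2L\operatorname{Tr}G^2\ \le\ \varphi_{x-1}.$$
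The last step applies $\frac1{\mu+2L}+\frac{2L}{(\mu+2L)^2}\le\frac1\mu$ to each eigenvalue $\mu$ of $u_{x-1}I-Z_{x-1}$.

It follows that $\|Z_N\|\le4LN$. The residuals of one pass therefore form a matrix of norm at most $2\sqrt{LN}$, and $R$ is the sum of two such matrices. We also obtain
$$\operatorname{Tr}\Gamma_x\le\varphi_{x-1}+1/(2L)\le1/L.$$

Step 2 is a convex program, and $\theta=1$, $p=r=0$ is feasible. Its ellipsoid contains the unit ball and lies in the ball of radius $2\sqrt{LN}$. We can therefore solve it approximately, shrink $r$ slightly and round $r$ to a fixed grid of spacing $n^{-O(1)}$, losing at most $1/n$ in $\theta$. All numbers then have polynomial length.

It remains to prove (2). Fix $x\in C$ and a pass. Let $e$ equal $E(x,\cdot)$ on $J_x$ and zero elsewhere. A pass reads each unordered pair only once, so the coordinates of $e$ are independent of each other and of all earlier steps. Condition on those steps, which fixes $\Gamma_x$.

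For a unit vector $v$, Hoeffding's lemma gives $\mathbf E\exp(\lambda\langle v,e\rangle)\le\exp(\lambda^2/2)$. If $\xi$ is an independent standard Gaussian, then
$$\mathbf E\exp\big(\langle v,e\rangle^2/4\big)=\mathbf E\exp\big(\xi\langle v,e\rangle/\sqrt2\big)\le\mathbf E\exp(\xi^2/4)=\sqrt2 .$$
The quantity $e^\top\Gamma_xe/\operatorname{Tr}\Gamma_x$ is a convex combination of such squares. By Jensen's and Markov's inequalities,
$$\Pr\big[e^{\top}\Gamma_xe>1\big]\le\sqrt2\exp(-L/4)\le1/(64\kappa).$$

Suppose that $e^\top\Gamma_xe\le1$. Then $r=e$, $\theta=b(x)$ and $p_y=\max(\mathcal K(x,y)-b(x),0)$ for $y\in J_x$ form a feasible solution. Hence the algorithm chooses $\theta\le b(x)+1/n$, and (2) holds on $J_x$.

The number of points of $C$ that fail in one pass is stochastically dominated by a binomial variable with mean $m/(64\kappa)$. By the Chernoff bound, it exceeds $m/(32\kappa)$ with probability at most $e^{-m/(192\kappa)}$. Adding the two passes finishes the proof. ■

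## 4 Finding Seeds

A row of $P$ need not be a seed, because most of its mass may lie outside the cluster. However, its small row sums let us isolate a submatrix whose sides are within a factor $\mathrm{poly}(\kappa)$ of $m$. On that submatrix we can afford a much finer analysis.

We use the following theorem of Alon and Naor [2006]. There are an absolute constant $a>0$ and a deterministic polynomial-time algorithm that, given a matrix $M$, finds a rectangle $Q$ with $|M[Q]|\ge a\max_{Q'}|M[Q']|$. The maximum is over all rectangles.

---

**Algorithm 2** Calibration

Input: A matrix $M$ with at most $V$ entries, all in $[-2,2]$, and a tolerance $t>0$. Start with $W=0$.

1. Let $H$ be the set of positions where $W>0$.
2. For $J=H$, and for $J$ the complement of $H$, run the Alon–Naor algorithm on the matrix that equals $M-W$ on $J$ and zero elsewhere.
3. If a run returns $Q$ with $|(M-W)[Q\cap J]|\ge at$, choose one such run. Add $\pm at/V$ to $W$ on $Q\cap J$, using the sign of that sum, and return to Step 1. Otherwise output $H$.

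---

**Algorithm 3** Seed Generation

Input: A set $D\subseteq S$.

For all integers $m_*\le m\le|D|$ and $1\le\kappa\le\lceil2/\gamma\rceil$, compute $P$ by Algorithm 1. Then do the following for each $x_0\in D$ and each multiple $\theta\in[-1,1]$ of $\gamma/8$.

1. Let $B_1=\{y\in D:P(x_0,y)\ge\gamma/4\}$ and $B_2=\{y\in D:\sum_{x\in B_1}P(x,y)\ge\gamma m/(128\kappa)\}$.
2. Run Algorithm 2 on $M=\widetilde{\mathcal K}-\theta$ restricted to $B_1\times B_2$, with $V=2^{14}\kappa^4m^2$ and $t=2^{-25}\gamma^4m^2/\kappa$.
3. For each $x\in B_1$, output the set $H_x=\{y:(x,y)\in H\}$.

---

The row sums of $P$ give $|B_1|\le8\kappa m$. The rows in $B_1$ then have total mass at most $16\kappa^2\gamma m^2$, so $|B_2|\le2^{11}\kappa^3m$. Thus $|B_1||B_2|\le V$, as Step 2 requires.

**Theorem 4.1** *Algorithm 3 runs in polynomial time. With probability at least $1-3n^{-2}$, the following holds for all pairs $C\subset D$ such that $C$ is large and stable, $D$ is stable or equal to $S$, and $|C|\ge\rho(C)\sqrt{|D|}$. On input $D$, one of the sets output is a seed for $C$.*

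The proof uses three lemmas. The first shows that one of the submatrices retains the attraction of $C$.

**Lemma 4.2** *Let $C$ and $D$ be as in Theorem 4.1, with $m=|C|$ and $\kappa=\kappa(C)$. Assume (E2), and assume that at most $m/(16\kappa)$ points of $C$ violate (2). Then for some choice of $x_0$ and $\theta$ there is a set $A\subseteq B_1\cap C$, with $|A|\ge\gamma m/(272\kappa)$, such that every $x\in A$ satisfies*
$$M[x,B_2\cap C]\ge\gamma m/5\qquad\text{and}\qquad\mathcal K(x,z)-\theta\le-\gamma/8\ \ \text{ for all }z\notin C .$$

*Proof:* For $x\in C$, let $X(x,y)=\widetilde{\mathcal K}(x,y)-b(x)-1/n$ when $y\ne x$, and let $X(x,x)=0$. Stability and (E2), both applied to $\{x\}$, give
$$X[x,C]\ \ge\ (\gamma-\eta)(m-1)-1\ \ge\ 7\gamma m/8 .\tag3$$
For any $U\subseteq C$ we have $\sum_xR[x,U]^2\le\|R\|^2m\le16LNm$. Hence
$$\big|\{x:R[x,U]>\gamma m/4\}\big|\ \le\ \frac{256LN}{\gamma^2m}\ \le\ \frac m{16\kappa}.\tag4$$
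The last inequality is exactly the assumption $m\ge\rho(C)\sqrt N$.

Choose $x_0\in C$ that satisfies (2) and has $R[x_0,C]\le\gamma m/4$. By (3), $P[x_0,C]\ge\gamma m/2$. Entries below $\gamma/4$ contribute at most $\gamma m/4$ to this sum, and no entry exceeds $\kappa\gamma$. Therefore $|B_1\cap C|\ge m/(4\kappa)$.

Let $U=C\setminus B_2$. By the definition of $B_2$, we have $P[B_1\times U]\le\gamma m^2/(128\kappa)$. So at most $m/(16\kappa)$ points $x\in B_1$ have $P[x,U]>\gamma m/8$. Remove these from $B_1\cap C$. Also remove the points that violate (2) and the points counted in (4) for this $U$. At least $m/(16\kappa)$ points remain. Each has $X[x,U]\le3\gamma m/8$, and so $X[x,B_2\cap C]\ge\gamma m/2$ by (3).

Assign to each remaining point $x$ the multiple $\theta$ of $\gamma/8$ with $b(x)+\gamma/8\le\theta<b(x)+\gamma/4$. This value lies in $[-1,1]$, because $-1\le b(x)\le1-\gamma$. There are at most $17/\gamma$ possible values. Let $\theta$ be the most common one, and let $A$ be the set of points assigned to it. For $x\in A$,
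$$M[x,B_2\cap C]\ \ge\ \gamma m/2-\gamma m/4-1\ \ge\ \gamma m/5,$$
where the $-1$ accounts for the diagonal entry. The second claim follows from $\mathcal K(x,z)\le b(x)$. ■

**Lemma 4.3** *Algorithm 2 makes at most $q=4V^2/(at)^2$ updates. For every rectangle $Q$ of its input matrix, its output satisfies $M[Q\cap H]\ge-t$ and $M[Q\setminus H]\le t$.*

*Proof:* The sum of the squared entries of $M-W$ is initially at most $4V$. Each update lowers it by at least $2(at)^2/V-(at/V)^2V=(at)^2/V$. This bounds the number of updates. At termination, $|(M-W)[Q\cap J]|\le t$ for every $Q$ and both choices of $J$. The claims follow because $W>0$ on $H$ and $W\le0$ elsewhere. ■

The set $H$ depends on the noise. The next lemma shows that its description is too short for it to fit the noise.

**Lemma 4.4** *With probability at least $1-n^{-2}$, the following holds in every call of Algorithm 2 that Algorithm 3 makes on any input $D$. For every rectangle $Q\subseteq B_1\times B_2$, the set $F=Q\cap H$ satisfies $E[F]\le\gamma|F|/16+t$.*

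*Proof:* Fix $m$ and $\kappa$, and hence $V$, $t$ and $q=O(\kappa^{10}\gamma^{-8})$. Let $w=2^{11}\kappa^3m$. An update is specified by a rectangle with sides of size at most $w$, a sign, and one bit for the choice of $J$. The sequence of updates determines $H$, and one more rectangle determines $F$. So $F$ belongs to a family that does not depend on the noise and has size at most
$$\big(5(n+1)^{2w}\big)^{q+1}=\exp\big(O(\kappa^{13}\gamma^{-8}m\ln n)\big).$$

Now fix a member $F$ of this family. Since $(\gamma|F|/16+t)^2\ge\gamma|F|t/4$, inequality (1) bounds its failure probability by
$$\exp(-\gamma t/16)=\exp(-2^{-29}\gamma^5m^2/\kappa).$$
The union bound is at most $n^{-4}$ once $m$ exceeds a large constant times $\kappa^{14}\gamma^{-13}\ln n$. This holds because $\kappa\le3/\gamma$ and $m\ge m_*$. Finally, there are at most $n^2$ pairs $(m,\kappa)$. ■

*Proof of Theorem 4.1:* Since $1/\gamma\le n$, the running time follows from Theorem 3.1 and Lemma 4.3.

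The pairs $(C,D)$ in the statement are determined by $\mathcal K$, and there are at most $n^2$ of them. So with probability at least $1-n^{-2}$, the conclusion of Theorem 3.1 holds for all of them. Assume this, together with the conclusions of Lemmas 2.3 and 4.4.

Fix a pair, and take $x_0$, $\theta$ and $A$ from Lemma 4.2. Let
$$F_{\rm in}=H\cap\big(A\times(B_2\cap C)\big),\qquad F_{\rm out}=H\cap\big(A\times(B_2\setminus C)\big).$$
Entries of $M$ are at most $2$, so Lemmas 4.2 and 4.3 give
$$2|F_{\rm in}|\ \ge\ M[F_{\rm in}]\ \ge\ \gamma m|A|/5-t .$$
On $F_{\rm out}$ we have $M\le-\gamma/8+E$. Lemmas 4.3 and 4.4 then give
$$-t\ \le\ M[F_{\rm out}]\ \le\ -\gamma|F_{\rm out}|/16+t ,$$
so $|F_{\rm out}|\le32t/\gamma$. Combining these bounds,
$$|F_{\rm in}|-\frac{|F_{\rm out}|}\eta\ \ge\ \frac{\gamma m|A|}{10}-\frac{3201\,t}{\gamma^2}\ \ge\ \frac{\gamma m|A|}{20}.$$
The last step uses $|A|\ge\gamma m/(272\kappa)$ and $3201\cdot20\cdot272<2^{25}$.

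By averaging, some $x\in A$ has $|H_x\cap C|-|H_x\setminus C|/\eta\ge\gamma m/20\ge s$. This set $H_x$ is a seed for $C$. ■

## 5 From Seeds to a Hierarchy

### 5.1 Growing a seed

So far we have used stability only for single points. We now use it for larger sets, to grow a seed until it nearly covers its cluster. Points are added in batches, so that the few mistakes in each step remain a small fraction of the whole.

Call a large set $U$ **certified** if there are two *disjoint* sets $T,T'$ of size $s$ with $U=\mathrm{Top}(T,|U|)=\mathrm{Top}(T',|U|)$. We call $T$ and $T'$ its *witnesses*.

---

**Algorithm 4** Batch Linkage

Input: A set $A\subseteq S$ with $|A|\ge s$. Let $g=\lceil s/\eta\rceil$. Repeat:

1. If $|A|\ge2s$, draw a uniformly random pair of disjoint sets $T,T'\subseteq A$ of size $s$. Output $\mathrm{Top}(T,j)$ for every $j\ge m_*$ such that $\mathrm{Top}(T,j)=\mathrm{Top}(T',j)$.
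2. If $|S\setminus A|<g$, stop. Otherwise add to $A$ the $g$ points $y\notin A$ with the largest values of $\widetilde{\mathcal K}(A,y)$.

---

**Theorem 5.1** *Fix $\widetilde{\mathcal K}$ satisfying (E1) and (E2). If Algorithm 4 is given a seed for a large stable cluster $C$, then $C$ is among its outputs with probability at least $1-n^{-4}$.*

*Proof:* Let $m=|C|$. We first show that if $A$ is a seed and $|C\setminus A|\ge\eta m$, then Step 2 produces a larger seed.

Let $A'=A\cap C$ and $\beta=\max_{z\notin C}\mathcal K(A',z)$. By stability, $\mathcal K(A',y)$ averages at least $\beta+\gamma$ over $y\in C\setminus A$. It never exceeds $\beta+2$, so it is at least $\beta+\gamma/2$ for at least a $\gamma/4$ fraction of these points.

For every $y$ we have $|\mathcal K(A,y)-\mathcal K(A',y)|\le2\eta$. By (E1), fewer than $s$ points have $E(A,y)>\eta$, and fewer than $s$ have $E(A,y)<-\eta$. Consequently:

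- at least $\gamma\eta m/4-s\ge g$ points $y\in C\setminus A$ have $\widetilde{\mathcal K}(A,y)\ge\beta+\gamma/2-3\eta>\beta+3\eta$;
- fewer than $s$ points $z\notin C$ have $\widetilde{\mathcal K}(A,z)>\beta+3\eta$.

The new batch therefore contains fewer than $s\le\eta g$ outsiders, and $A$ remains a seed.

The algorithm thus reaches a seed $A$ with $|C\setminus A|<\eta m$. At that stage $|A|\ge 2s$, and $|\widetilde{\mathcal K}(A,y)-\widetilde{\mathcal K}(C,y)|\le4\eta$ for all $y$. By Hoeffding's inequality for sampling without replacement, both $\widetilde{\mathcal K}(T,y)$ and $\widetilde{\mathcal K}(T',y)$ are within $\eta$ of $\widetilde{\mathcal K}(A,y)$ for all $y$, except with probability $4ne^{-\eta^2s/2}\le n^{-4}$. By (E2), both are then within $6\eta$ of $\mathcal K(C,y)$.

Finally, take $y\in C$ and $z\notin C$. Stability applied to $C\setminus\{y\}$ gives
$$\mathcal K(C,y)-\mathcal K(C,z)\ \ge\ \frac{(m-1)\gamma-1}{m}\ >\ 12\eta .$$
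Hence $\mathrm{Top}(T,m)=\mathrm{Top}(T',m)=C$. ■

### 5.2 Testing the candidates

Algorithm 4 may also output sets that are not stable. Such a set might overlap a stable cluster in a single point, and it was chosen using the noise. This is why we require two witnesses: every point lies outside at least one of them.

**Theorem 5.2** *Assume (E2) and (E3). If a certified set $U$ crosses a large stable cluster $C$, then*
$$\widetilde{\mathcal K}(C\cap U,\,C\setminus U)\ >\ \widetilde{\mathcal K}(C\cap U,\,U\setminus C).$$

*Proof:* Let $I=C\cap U$, $J=U\setminus C$ and $j=|U|$. By stability and (E2),
$$\widetilde{\mathcal K}(I,C\setminus I)\ge\mathcal K(I,J)+\gamma-\eta.$$
So it suffices to show that $|E(I,J)|\le\eta$.

Suppose that $|J|\ge j/2$. For each $x\in I$, apply (E3) with $v=x$ and with a witness $T$ that does not contain $x$. The terms indexed by $T$ contribute at most $2s$, so
$$|E[x,J]|\le\eta j/4+2s\le\eta j/2\le\eta|J|.$$
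Averaging over $x\in I$ gives the claim.

Otherwise $|I|\ge j/2$. For each $z\in J$, the second bound of (E3), with a witness not containing $z$, gives $|\sum_{x\in I}E(x,z)|\le\eta|I|$ in the same way. Averaging over $z\in J$ gives the claim. ■

### 5.3 The full algorithm

---

**Algorithm 5** Noise-Tolerant Clustering, Tree Model

Start with $\mathcal F=\{S\}$ and repeat the following for $n$ rounds.

1. Run Algorithm 3 on every $D\in\mathcal F$. Run Algorithm 4 on every resulting set of size at least $s$. Then add all outputs of Algorithm 4 to $\mathcal F$.
2. Mark $U\in\mathcal F$ if it crosses some $U'\in\mathcal F$ with $\widetilde{\mathcal K}(U\cap U',U\setminus U')\le\widetilde{\mathcal K}(U\cap U',U'\setminus U)$. Then delete all marked sets.

Output: The sets in $\mathcal F$ and the singletons, ordered by inclusion.

---

*Proof of Theorem 2.1:* Step 2 marks at least one member of every crossing pair. So after each round $\mathcal F$ is laminar, contains $S$, and has fewer than $n$ members. The output is therefore a hierarchy, and each round takes polynomial time.

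Assume the conclusions of Lemma 2.3 and Theorem 4.1. For each large stable cluster, assume also that the first call of Algorithm 4 on a seed for it succeeds, if there is such a call. By Theorem 5.1, all of this holds with probability at least $1-5n^{-2}\ge1-1/n$.

Every member of $\mathcal F$ other than $S$ is certified, and $S$ crosses nothing. By Theorem 5.2, a large stable cluster that enters $\mathcal F$ is never deleted.

Now let $S=D_0\supset\dots\supset D_r=C$ be a chain as in Definition 1. Each $D_i$ is large, and $r<n$. If $D_{i-1}\in\mathcal F$ at the start of round $i$, then Theorem 4.1 provides a seed for $D_i$ in that round. Hence $D_i\in\mathcal F$ at the end of the round. By induction, $C$ is a node of the output tree. ■

## 6 Computational Hardness

The condition involving $\sqrt n$ was used only to find seeds efficiently.

**Theorem 6.1** *In time $n^{O(\gamma^{-2}\log n)}$ one can construct a tree that, with probability at least $1-1/n$, contains every large $\gamma$-stable cluster.*

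*Proof:* Run Algorithm 4 on every set of size $s$, and apply Step 2 of Algorithm 5 to the outputs. Any $s$ points of a cluster form a seed for it. The claim follows from Lemma 2.3 and Theorems 5.1 and 5.2. ■

The *planted clique conjecture* states the following for every fixed $0<\epsilon<1/2$. If a clique is planted on $\lceil n^{1/2-\epsilon}\rceil$ random vertices of $G(n,1/2)$, then no randomized polynomial-time algorithm recovers it with probability at least $1/2$ for all large $n$.

**Theorem 6.2** *Assume the planted clique conjecture and fix $0<\epsilon<1/2$. No randomized polynomial-time algorithm outputs, on every instance and with probability at least $2/3$, a tree containing all $\frac12$-stable clusters of size at least $n^{1/2-\epsilon}$. This holds even for symmetric similarities and clusters of spread $1$.*

*Proof:* Let $C$ be the planted clique, of size $m$, and let $\widetilde{\mathcal K}$ be the adjacency matrix. Given $C$, its expectation is $1$ on distinct pairs in $C$ and $1/2$ on all other distinct pairs. So $C$ is $\frac12$-stable with spread $1$.

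With high probability, every vertex outside $C$ has at most $2m/3$ neighbors in $C$, and every clique outside $C$ has $O(\log n)$ vertices. In that case $C$ is the only clique of size $m$. Checking each node of the tree would then recover it with probability at least $2/3-o(1)$. ■

## 7 Conclusions and Discussion

For constant margin, the uniformity assumed in planted models is not needed to recover clusters of order $\sqrt n$ from independently perturbed similarities. Stability of the expected similarities is enough, and it need only hold for the cluster in question. For someone designing a similarity measure, this means that individual scores may be very unreliable, as long as their errors are independent and the desired clusters are large and stable in expectation.

### 7.1 Open questions

Our size bound for general clusters exceeds the bound for spread $1$ by a factor of order $\sqrt{\gamma^{-1}\log(2/\gamma)}$. We do not know whether this is necessary. The running time and the exponent of $\gamma$ in $m_*$ are large, and a practical algorithm with a similar guarantee would be valuable.

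Our proof uses strong stability. Does an analogue hold at size $\sqrt n$ for the weak stability property of [Balcan *et al.*, 2008], under which a point may be strongly attracted to many outsiders? Finally, Theorem 3.1 requires $\mathcal K$ to be fixed before the noise is drawn. It is open whether general stable clusters of size about $\sqrt n$ can be listed when the similarities among outsiders are chosen afterwards.
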